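# Undecidability of Node Discriminability and Oversmoothing in Geometric Scattering Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric scattering transform alternates fixed diffusion wavelets with the absolute value, and it is widely used as a tractable model of graph neural networks (GNNs). It is known to discriminate certain pairs of nodes, provided that some exact cancellations are assumed not to occur. Here, we ask whether it is possible to determine which pairs it discriminates, and we prove that it is not. For every dyadic filter bank $\{\Psi_0,\dots,\Psi_J\}$, it is undecidable whether some scattering path discriminates two given nodes of a given graph. This holds for simple unweighted graphs of bounded diameter, with constant input, and for nodes that two rounds of color refinement separate. In particular, the scattering order needed to discriminate two nodes has no computable bound. It is also undecidable whether two graphs have the same first scattering moments, and whether a deep cascade oversmooths. The proofs show that a single wavelet followed by the absolute value, with no weights or biases, can simulate any Turing machine.

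## 1 Introduction

The behavior of a trained neural network depends on many parameters and is difficult to analyze. Scattering transforms [2] avoid this difficulty by fixing all filters in advance. Their graph versions [3], [4], [5] have well-understood stability, invariance and energy properties [6], and they serve both as feature extractors and as mathematical models of GNNs.

Wenkel, Min, Hirn, Perlmutter and Wolf [1] use geometric scattering at the node level to counter oversmoothing and underreaching. Their Theorem 2 shows that a structural difference at distance $d$ from two nodes is detected by a scattering path of order $O(\log d)$, whose wavelets have scales at most $d$. The theorem assumes *no coincidental correspondence*, meaning that certain weighted sums do not happen to agree. Their Remark 1 extends it to the absolute value, the nonlinearity used in their experiments, by excluding further coincidences.

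This suggests a question: **when coincidences do occur, can one tell whether a deeper path will break them?** For message passing with freely chosen weights, the corresponding question is easy. Color refinement decides it, and $n$ layers suffice on $n$ nodes [7], [8]. One might expect a similar criterion for scattering, or at least a bound on the order that must be inspected.

Our main contribution is to show that neither exists. Node discriminability is equivalent to the halting problem (Theorem 1), even when the receptive field of the largest wavelet covers the whole graph. The same holds for distinguishing two graphs by their first scattering moments (Theorem 2). It also holds for deciding whether a deep cascade collapses onto the stationary distribution of the random walk (Theorem 3).

The difficulty is that scattering leaves nothing to program except an undirected graph. Each edge acts in both directions, the wavelet $\Psi_0$ is positive semi-definite with a fixed sign pattern, and a path may change wavelets at any layer. We store counters in differences between twin nodes, and we obtain an exact finite control from a convexity argument. We then add a *fuse*, which permanently disables the computation as soon as a path uses a wavelet other than $\Psi_0$.

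Sec. 2 discusses earlier work and Sec. 3 fixes notation. We construct the network in Sec. 4, state and explain our results in Sec. 5, and conclude in Sec. 6. Complete proofs are in the appendix.

## 2 Related Work

Message-passing GNNs can match color refinement [7], [8]. One channel suffices if the activation is analytic and non-polynomial and the weights are generic [9], [10]. Networks of bounded size with piecewise polynomial activations are strictly weaker [11], and scattering with the absolute value is not injective on signals, even up to sign [12]. These negative results exhibit collisions, but do not address whether collisions can be recognized. Oversmoothing of low-pass networks is commonly established through spectral conditions and the Dirichlet energy [13], [14].

Recurrent networks with freely designed rational weights are Turing universal [15], and recurrent GNNs with such weights can run any algorithm that is invariant under color refinement [16]. Several verification problems for GNNs are undecidable [17], [18]. In those problems the weights are part of the input, and one quantifies over all graphs. The closest result to ours is due to Šíma, Orponen and Antti-Poika [19], who showed that analog networks with symmetric weights are universal when supplied with an external clock. Our setting has one given graph, one channel, and no weights, biases or external clock. To our knowledge, no undecidability result was known for any scattering transform.

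We borrow several standard devices. Encoding an integer $n$ by a quantity such as $4^{-n}$ is common in analog computation, and counting by switching between rates is familiar from hybrid automata [20]. The programs of Sec. 3.3 repackage Minsky's counter machines [21] in the manner of the Waterfall Model [22]. Finally, iterating the absolute value of a difference operator on a cycle gives the Ducci sequences and their weighted variants [23].

## 3 Geometric Scattering Background

### 3.1 Geometric Scattering

All graphs are finite, simple, connected and unweighted. Let $W$ and $D$ be the adjacency and degree matrices, and let $d_v$ be the degree of $v$. As in [1], we set

$$P=\tfrac12(I+WD^{-1}),\qquad \Psi_0=I-P,\qquad \Psi_k=P^{2^{k-1}}-P^{2^k}\quad(k\ge1).$$

A path $p=(k_1,\dots,k_m)$ of order $m$ produces the features

$$F_px=\big|\Psi_{k_m}\cdots|\Psi_{k_2}|\Psi_{k_1}x||\cdots\big|.$$

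These are the features $|U_px|$ of [1]. For a one-channel input, the weight matrix used there only rescales them, so we omit it. The empty path acts as the identity. We write $\mathcal P_J$ for the set of paths with entries in $\{0,\dots,J\}$, and $F_0^m$ for the features of the path $(0,\dots,0)$ of order $m$.

Our input is usually the constant signal $\mathbf 1$. The *first scattering moments* of $G$ are $S_p(G)=\sum_vF_p\mathbf 1(v)$. We measure smoothness by the normalized Dirichlet energy

$$\mathcal E(x)=\frac{\sum_{\{u,v\}\in E}\big(x(u)/d_u-x(v)/d_v\big)^2}{\sum_v x(v)^2/d_v}.$$

For nonzero $x\ge0$ we have $0\le\mathcal E(x)\le1$. The energy vanishes exactly on the multiples of the degree vector, which are the fixed points of $P$.

### 3.2 Weighted Networks

It is convenient to design a weighted quotient first. A *network* is a finite set $\mathcal V$ of *sites*, with rational masses $\mu_i>0$ and symmetric rational conductances $c_{ij}\ge0$ for $i\ne j$. We require the positive conductances to connect $\mathcal V$. The Laplacian of the network is

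$$(Lx)(i)=\mu_i^{-1}\sum_jc_{ij}\big(x(i)-x(j)\big).$$

A rational $\delta>0$ is a *step size* if $2\delta\sum_jc_{ij}<\mu_i$ for all $i$. We define $\Psi_k$ and $F_p$ on the network using $P=I-\delta L$.

A partition of a graph is *equitable* if nodes in the same cell have equally many neighbors in each cell. The next lemma turns a network into a graph and absorbs the input into its degrees.

**Lemma 1.** *From a network, a step size and a positive rational vector $x$, one can compute a graph $G$, an equitable partition $(V_i)_{i\in\mathcal V}$ and positive integers $N,\beta$ with the following properties. Write $\hat y(v)=y(i)/x(i)$ for $v\in V_i$.*

1. *The nodes of $V_i$ have degree $\beta/x(i)$, and $G$ has diameter at most $|\mathcal V|+1$.*
2. *$F_p\hat y=\widehat{F_py}$ for all $p$ and $y$. In particular, $F_p\mathbf 1=\widehat{F_px}$.*
3. *For all nonzero $y$,*
$$\sum_v\hat y(v)=N\sum_i\mu_iy(i),\qquad \mathcal E(\hat y)=\frac{2\delta\sum_{\{i,j\}}c_{ij}(y(i)-y(j))^2}{\sum_i\mu_iy(i)^2}.$$

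*Any two given vectors $x$ can be treated with the same $N$ and $\beta$.*

### 3.3 Guard Programs

A *guard program* is a list of vectors $B_1,\dots,B_\ell\in\mathbb Z^\ell$. Starting from a register vector $n\in\mathbb N_0^\ell$, it examines the rules $j=1,\dots,\ell,1,\dots$ cyclically. If $n_j=0$, then rule $j$ *fires* and $n$ is replaced by $n+B_j$. The run *halts* once rule $\ell$ fires. A start is *valid* if the registers stay nonnegative throughout its run.

**Lemma 2.** *There are a fixed guard program and a computable map from Turing machines to valid starts such that the run halts if and only if the machine halts on empty input. Each of these halting runs ends with $n=(1,\dots,1)$.*

We fix this program for the rest of the paper.

## 4 A Universal Scattering Network

We now build a network on which $x\mapsto|Lx|$ runs the program. It has two rational parameters, $\eta\in(0,\frac14]$ and a large $\Gamma>2$. All sites have mass one unless stated otherwise.

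**Control states.** Let $\tau=8+\max_{i,j}|B_j(i)|$ and $T=2\tau$. Each rule $j$ has an *idle chain* of states $q_j^0,\dots,q_j^{T-1}$ and a *firing chain* $\bar q_j^0,\dots,\bar q_j^{T-1}$. Let $Q$ be the set of all states. The successor map $\pi$ moves one step along each chain, and it sends the last state of either chain of rule $j$ to $q_{j+1}^0$, with indices modulo $\ell$. For $y:Q\to\mathbb R$, we write

$$y^\pi=y\circ\pi,\qquad \Delta_j^ty=y(\bar q_j^t)-y(q_j^t).$$

Let $\mathcal X$ be the space of functions with $\Delta_j^0y=0$ for all $j$. We call $y$ *delayed* if $\Delta_j^ty=0$ for all $j$ and all $t\le3$.

**Registers.** Register $i$ has four sites $a_i^\pm,b_i^\pm$. We put conductance $3/4$ between $a_i^+$ and $b_i^+$, and between $a_i^-$ and $b_i^-$. The twin pairs $a_i=\{a_i^\pm\}$ and $b_i=\{b_i^\pm\}$ are its *ports*.

For this register, give each idle chain the exponent $\chi=0$, and give the firing chain of rule $j$ the exponent $\chi=\mathbb 1[i=j]-B_j(i)$. On each chain, the states at times $5$ and $5+\tau+\chi$ are the *toggles* of register $i$. The second of these times lies in $[12,T-2]$. Let $s_i:Q\to\{\pm1\}$ equal $+1$ at the toggles and $-1$ elsewhere.

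The *carrier* $z_i:Q\to\mathbb Q$ equals $H=2^{T+3}$, except that

$$z_i=3H\text{ at toggles},\qquad z_i(q_i^0)=1,\qquad z_i(\bar q_i^t)=z_i(q_i^t)+3(-\tfrac12)^t\quad(0\le t\le4).$$

In particular $z_i(\bar q_i^0)=4$, and

$$\Delta_j^tz_i=3(-\tfrac12)^t\,\mathbb 1[i=j]\qquad(0\le t\le4).\tag{1}$$

The ports will receive the *inputs*

$$M_{a_i}=z_i-2s_iz_i^\pi,\qquad M_{b_i}=z_i+2z_i^\pi.\tag{2}$$

Both inputs are at least $1$ everywhere, since $M_{a_i}=H$ at the toggles. Both are delayed by Eq. 1.

**Hubs, detector and fuse.** Let $z_e:Q\to\mathbb Q$ equal $4$, except that $z_e(\bar q_\ell^5)=1$. The *hubs* are two sites $g,g'$ and one site $w_u$ for each port $u$. They have the positive, delayed *profiles*

$$y_g=1,\qquad y_{g'}=2z_e+2z_e^\pi-1,\qquad y_{w_u}=2M_u-1.$$

The *detector* consists of two sites $e^\pm$, each joined to both $g$ and $g'$ with conductance $1/2$. The *fuse* is a site $f$ of mass $\eta(\Gamma-1)/\Gamma$, joined only to $g$, with conductance $\eta(\Gamma-1)$.

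We want $Lx$ to equal $-y_w^\pi$ at each hub $w$. After accounting for the detector and the fuse, the remaining neighbors of the hubs must contribute

$$C_g=z_e-2+\eta,\qquad C_{g'}=z_e-y_{g'}-y_{g'}^\pi,\qquad C_{w_u}=-y_{w_u}^\pi.$$

These are nonzero elements of $\mathcal X$, and they do not depend on $\Gamma$.

**Satellites.** The remaining sites supply both the inputs $M_u$ and the contributions $C_w$.

**Definition 1 (Satellite).** A *satellite* consists of a hub $w$, a port $u_j\in\{a_j,b_j\}$ for each $j$, positive rationals $\rho,r_1,\dots,r_\ell$, a sign function $s:Q\to\{\pm1\}$ and a positive rational profile $y\in\mathcal X$, such that

$$\rho\,(y-y_w)+\sum_jr_j\,(y-z_j)=s\,y^\pi.\tag{3}$$

When given a mass $\mu$, it becomes a site joined to $w$ with conductance $\mu\rho$, and to each twin of each $u_j$ with conductance $\mu r_j/2$.

**Lemma 3.** *There is a finite family of satellites, with positive rational masses, such that for every hub $w$ and every port $u$ of every register $j$,*

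$$\sum_{\text{hub}=w}\mu\rho\,(y_w-y)=C_w,\qquad \sum_{u_j=u}\mu r_j\,y=M_u,\qquad \sum_{u_j=u}\mu r_j=1.\tag{4}$$

*Proof sketch.* The equations are linear in the masses. For large $\rho$, satellites exist for a rich family of sign functions. Expanding them in $1/\rho$ shows that no hyperplane separates the right-hand sides from the cone that they generate. See Appendix A.3.

We fix such a family, depending on $\eta$ alone, and this completes the network. It is connected, because every hub has a satellite and every satellite meets every register. We set $\delta=(1-\eta)/(2\Gamma)$. Only the fuse edge grows with $\Gamma$, and the quantity $2\delta\sum_jc_{ij}/\mu_i$ equals $1-\eta$ at $f$ and tends to $\eta(1-\eta)$ at $g$. Hence $\delta$ is a step size for all large $\Gamma$.

## 5 Theory of Deep Scattering Cascades

We call a problem *r.e.-complete* if it is recursively enumerable and the halting problem reduces to it by a computable map. Such a problem is undecidable.

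**Theorem 1.** *There is an absolute constant $K_0$ such that, for every fixed $J\ge0$, the following problem is r.e.-complete: given a graph $G$ and nodes $v,v'$, decide whether*

$$F_p\mathbf 1(v)\ne F_p\mathbf 1(v')\quad\text{for some }p\in\mathcal P_J.$$

*This remains true when $G$ has diameter at most $K_0$ and an equitable partition into at most $K_0$ cells, and two rounds of color refinement separate $v$ from $v'$. Consequently, no computable function of the number of nodes bounds the order of a shortest discriminating path.*

**Theorem 2.** *For every fixed $J\ge0$, it is r.e.-complete to decide, given two graphs $G,G'$ with equally many nodes and equally many edges, whether $S_p(G)\ne S_p(G')$ for some $p\in\mathcal P_J$.*

The next theorem concerns oversmoothing. Part (a) treats exact collapse. Part (b) shows that the limiting behavior of the energy cannot even be approximated.

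**Theorem 3.**

*(a) It is r.e.-complete to decide, given a graph, whether $F_0^m\mathbf 1$ is a multiple of the degree vector for some $m$. The negative instances of the reduction satisfy $\inf_m\mathcal E(F_0^m\mathbf 1)>0$.*

*(b) For every $\varepsilon>0$, there is a computable map from Turing machines to graphs with the following property. If the machine does not halt, then $\mathcal E(F_0^m\mathbf 1)\le\varepsilon$ for all $m$. If it halts, then $\mathcal E(F_0^m\mathbf 1)\ge1-\varepsilon$ for all sufficiently large $m$.*

**Remark 1.** If $2^J\ge K_0$, then the filter bank in Theorem 1 contains every wavelet whose scale is at most the diameter. This includes all scales used in the proof of [1, Theorem 2]. The obstruction is therefore not caused by underreaching.

**Remark 2.** The network does not depend on the simulated machine. Applying Lemma 1 with $x=\mathbf 1$ gives a single regular graph, and the machine is then encoded in the input signal, which can be scaled to have integer entries. Thus, for each $J$, discriminability is undecidable for one fixed pair of nodes in one fixed graph. Likewise, the proof of Theorem 3(a) gives a fixed graph on which it is undecidable whether the Ducci-type map $x\mapsto|(D-W)x|$ eventually sends a given integer labeling to zero.

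The proofs rest on two lemmas. The first describes the path that uses only $\Psi_0=\delta L$.

**Definition 2 (Regular Vector).** A vector $x\ge0$ is *regular at the state $q$* if every hub and satellite holds the value of its profile at $q$, and

$$x(f)=\frac{\Gamma}{\Gamma-1},\quad x(a_i^\pm)=z_i(q)\pm h_i,\quad x(b_i^\pm)=z_i(q)\pm\omega_ih_i,\quad x(e^\pm)=z_e(q)\pm h_e,$$

where $h_i\in\mathbb R$, $\omega_i\in\{\pm1\}$ and $|h_e|=2$.

Given a start $n$ from Lemma 2, let $x^0$ be regular at $q_\ell^{T-1}$ with $\omega_i=1$, $h_i=2\cdot4^{1-n_i}$ and $h_e=2$. This vector is positive and rational. Put $x^{m+1}=|Lx^m|$, so that $F_0^mx^0=\delta^mx^m$.

**Lemma 4.** *If the run does not halt, then every $x^m$ is regular at a state outside the firing chain of rule $\ell$. If it halts, then the orbit is regular up to and including the time $m_*$ at which it first reaches $\bar q_\ell^4$. In that case, $x^{m_*+1}$ takes the values $1$ and $3$ on the detector, and its hubs, satellites and fuse hold the values prescribed for $\bar q_\ell^5$.*

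*Proof sketch.* Each step halves $|h_i|$ if $\omega_i=1$ and doubles it otherwise, and the toggles reverse $\omega_i$. This implements addition to $n_i$. The satellites see only averages of twins, so $h_i$ is invisible to them unless the twins take opposite signs. For register $j$, this happens exactly when rule $j$ is examined with $n_j=0$. The absolute value then raises the average from $1$ to $4$, which moves the network to the firing chain. See Appendix A.4.

The second lemma controls all other paths. Let $\xi$ be the vector with $\xi(f)=1$, $\xi(g)=-\eta$ and all other entries zero. Below, $o(1)$ refers to $\Gamma\to\infty$ with $\eta$ and $J$ fixed. It is uniform in the start, the path and the depth.

**Lemma 5.** *For all sufficiently large $\Gamma$, the following statements hold.*

1. *If the run does not halt, then $\Psi_kF_px^0$ is negative at both $e^+$ and $e^-$, for every $p\in\mathcal P_J$ and every $k\le J$.*
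2. *If the run halts, then $x^m$ is a positive multiple of $|\xi|+o(1)$ for every $m\ge m_*+3$.*

*Proof sketch.* Regular vectors have $x(f)-x(g)=O(1/\Gamma)$. Any wavelet other than $\Psi_0$ destroys this balance, and so does halting. The fuse edge then dominates all later layers and pushes both detector sites below zero. See Appendix A.5.

*Proof sketch for Theorems 1–3.* We compare $x^0$ with the input obtained by averaging its two detector values. The rest of the network cannot tell these inputs apart until the detector sites take opposite signs. By Lemmas 4 and 5, this happens on some path if and only if the run halts. Lemma 1 then gives Theorems 1 and 2. Theorem 3(b) follows by evaluating the energy of regular vectors and of $|\xi|$. For Theorem 3(a), we let the halting chain end in a constant vector. See Appendices A.6 and A.7.

## 6 Conclusion

We have shown that geometric scattering with the absolute value is a universal model of computation, although it has no trainable parameters. For any filter bank $\{\Psi_0,\dots,\Psi_J\}$, sufficient conditions for discriminability, such as the one in [1], therefore cannot be completed to a decidable characterization.

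Our results concern exact arithmetic and large, specially constructed graphs, and they make no claim about typical data. The proofs also use that the filter bank is finite and contains $\Psi_0$. We do not know whether discriminability remains undecidable when paths may use unbounded scales.

## References

[1] F. Wenkel, Y. Min, M. Hirn, M. Perlmutter and G. Wolf, "Overcoming oversmoothness in graph convolutional networks via hybrid scattering networks," arXiv:2201.08932.

[2] S. Mallat, "Group invariant scattering," *Comm. Pure Appl. Math.*, 2012.

[3] F. Gao, G. Wolf and M. Hirn, "Geometric scattering for graph data analysis," *ICML*, 2019.

[4] F. Gama, A. Ribeiro and J. Bruna, "Diffusion scattering transforms on graphs," *ICLR*, 2019.

[5] D. Zou and G. Lerman, "Graph convolutional neural networks via scattering," *Appl. Comput. Harmon. Anal.*, 2020.

[6] M. Perlmutter, A. Tong, F. Gao, G. Wolf and M. Hirn, "Understanding graph neural networks with generalized geometric scattering transforms," arXiv:1911.06253.

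[7] K. Xu, W. Hu, J. Leskovec and S. Jegelka, "How powerful are graph neural networks?" *ICLR*, 2019.

[8] C. Morris et al., "Weisfeiler and Leman go neural: Higher-order graph neural networks," *AAAI*, 2019.

[9] T. Amir, S. Gortler, I. Avni, R. Ravina and N. Dym, "Neural injective functions for multisets, measures and graphs via a finite witness theorem," *NeurIPS*, 2023.

[10] C. Bravo, A. Kozachinskiy and C. Rojas, "On dimensionality of feature vectors in MPNNs," arXiv:2402.03966.

[11] S. Khalife and A. Basu, "On the power of graph neural networks and the role of the activation function," arXiv:2307.04661.

[12] C. Xu et al., "BLIS-Net: Classifying and analyzing signals on graphs," arXiv:2310.17579.

[13] K. Oono and T. Suzuki, "Graph neural networks exponentially lose expressive power for node classification," *ICLR*, 2020.

[14] C. Cai and Y. Wang, "A note on over-smoothing for graph neural networks," arXiv:2006.13318.

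[15] H. Siegelmann and E. Sontag, "On the computational power of neural nets," *J. Comput. Syst. Sci.*, 1995.

[16] E. Rosenbluth and M. Grohe, "Repetition makes perfect: Recurrent graph neural networks match message-passing limit," arXiv:2505.00291.

[17] M. Sälzer and M. Lange, "Fundamental limits in formal verification of message-passing neural networks," *ICLR*, 2023.

[18] M. Benedikt, C.-H. Lu and T. Tan, "Decidability of graph neural networks via logical characterizations," arXiv:2404.18151.

[19] J. Šíma, P. Orponen and T. Antti-Poika, "On the computational complexity of binary and analog symmetric Hopfield nets," *Neural Computation*, 2000.

[20] T. Henzinger, P. Kopke, A. Puri and P. Varaiya, "What's decidable about hybrid automata?" *J. Comput. Syst. Sci.*, 1998.

[21] M. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[22] ais523, "The Waterfall Model," Esolang wiki.

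[23] M. Chamberland, "Unbounded Ducci sequences," *J. Difference Equ. Appl.*, 2003.

## Appendix A

### A.1 Proof of Lemma 1

The matrix $R=I-2\delta L$ is row-stochastic with positive diagonal, and $\mu_iR_{ij}$ is symmetric. Choose $\beta$ so that all $\nu_{ij}=\beta R_{ij}/x(i)$ are even integers. Then choose $N$ so that all $N_i=N\mu_ix(i)$ are integers exceeding every entry of $\nu$. Multiplying $\beta$ and $N$ by a common large integer, we may also assume $\nu_{ii}\ge4\lceil\sqrt{N_i}\rceil$. These choices can be made for two vectors $x$ at once.

Let $V_i$ be a copy of $\mathbb Z_{N_i}$. For $i<j$, join the node $a\in\{0,\dots,N_i-1\}$ of $V_i$ to the nodes $a\nu_{ij},\dots,(a+1)\nu_{ij}-1$ of $V_j$. Since $N_i\nu_{ij}=N_j\nu_{ji}$, each node of $V_j$ receives exactly $\nu_{ji}$ such edges.

Inside $V_i$, take a circulant graph with $\nu_{ii}/2$ generators in $[1,N_i/2)$. Include $1,\dots,r$ and all multiples of $r$ in this range, where $r=\lceil\sqrt{N_i}\rceil$. This circulant has degree $\nu_{ii}$ and diameter at most two. The degrees in $V_i$ are now $\sum_j\nu_{ij}=\beta/x(i)$, and every cell can be reached from every node in at most $|\mathcal V|-1$ steps. This proves part 1.

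For $v\in V_i$ we have $\hat y(v)/d_v=y(i)/\beta$, and so

$$(WD^{-1}\hat y)(v)=\sum_j\nu_{ij}\,y(j)/\beta=(Ry)(i)/x(i).$$

Since $(I+R)/2=I-\delta L$, this gives $P\hat y=\widehat{Py}$. Also $|\hat y|=\widehat{|y|}$, which proves part 2. Part 3 follows because $|V_i|=N\mu_ix(i)$ and there are $2\delta N\beta c_{ij}$ edges between distinct cells $V_i$ and $V_j$. ∎

### A.2 Proof of Lemma 2

By [21], there is a fixed counter machine whose halting problem, with the initial counters as input, is r.e.-complete. Besides one halting instruction, it has instructions of two forms:

- increment a counter $c$ and jump;
- if $c=0$ then jump, and otherwise decrement $c$ and jump.

We may assume that it clears its counters before halting. By alternating between two copies of the non-halting instructions, we may also assume that no instruction jumps to itself.

Let $\iota_a\in\{0,1\}$ indicate whether $a$ is the current instruction. Each transition adds a fixed vector to the list of indicators and counters. We create one rule for each transition, together with a *guard*:

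- An increment instruction $a$ has the guard $1-\iota_a$.
- The zero branch of a test instruction $a$ has the guard $c+1-\iota_a$.
- Its nonzero branch has the guard $1-\iota_a$, and is placed immediately after the zero branch.
- The last rule has the guard $1-\iota_{\mathrm{halt}}$.

Let $n_j$ be the value of the $j$-th guard. The guards are nonnegative affine functions, so transition $j$ adds a fixed integer vector $B_j$ to $n$.

Only rules of the current instruction can fire. If a nonzero branch is examined while its instruction is current, then the preceding zero branch has just failed to fire, so $c>0$. Thus every firing before the halt is a correct transition, and one occurs within every $\ell$ examinations. At the halting instruction the registers have a fixed value $n^*$, and we set $B_\ell=(1,\dots,1)-n^*$. ∎

### A.3 Proof of Lemma 3

**Sign functions.** For $\mathbf t\in\{1,2\}^\ell$, say that $s:Q\to\{\pm1\}$ has *type* $\mathbf t$ if, for every $j$,

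$$s(\bar q_j^t)=s(q_j^t)\ \ (t<t_j),\qquad s(\bar q_j^{t_j})=-s(q_j^{t_j}),\qquad \prod_{t=0}^{t_j}s(q_j^t)=1.$$

Write $\mathcal X=\bigoplus_j\mathcal X_j$, where $\mathcal X_j$ is supported on the states of rule $j$. List these states in the order $q_j^0,\bar q_j^0,q_j^1,\bar q_j^1,\dots$. The allowed sign patterns on them are

$$(a,a,a,-a,*,\dots)\quad\text{if }t_j=1,\qquad (a,a,b,b,ab,-ab,*,\dots)\quad\text{if }t_j=2,$$

where $*$ denotes a free entry. In either case the patterns sum to zero. They span, respectively, the real subspaces

$$\mathcal Y_j^1=\{(a,a,a,-a,*,\dots)\},\qquad \mathcal Y_j^2=\{(a,a,b,b,c,-c,*,\dots)\},$$

and $\mathcal Y_j^1+\mathcal Y_j^2=\mathcal X_j$. The patterns for different $j$ are chosen independently, so we obtain the following fact.

**(∗)** *A linear functional on $\mathcal X$ that is nonnegative on all sign functions of type $\mathbf t$ vanishes on $\mathcal Y_j^{t_j}$ for every $j$.*

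**Constructing satellites.** Fix a hub $w$, any ports $u_1,\dots,u_\ell$, a sign function $s$ of type $\mathbf t$, and a small rational $\zeta>0$. Consider the linear system

$$y=y_w+\zeta\Big[s\,y^\pi+\sum_jr_j(z_j-y_w)\Big],\qquad r_j=-\tfrac13\Delta_j^0(s\,y^\pi).\tag{5}$$

For small $\zeta$ it has a unique solution, which is rational and satisfies $y=y_w+O(\zeta)>0$. By Eq. 1, the bracket lies in $\mathcal X$, so $y\in\mathcal X$. Setting $\rho=1/\zeta-\sum_jr_j$ turns Eq. 5 into Eq. 3.

Since $3r_j=-s(q_j^0)\Delta_j^1y$ and $y_w$ is delayed, we have $r_j=O(\zeta)$. Hence $\rho>0$, and

$$y=y_w+\zeta\,s\,y_w^\pi+O(\zeta^2).\tag{6}$$

Using again that $y_w$ is delayed, we get

$$\Delta_j^{t_j}y=-2\zeta\,s(q_j^{t_j})\,y_w(q_j^{t_j+1})+O(\zeta^2).$$

If $t_j=2$, then Eqs. 1 and 5 also give $\Delta_j^1y=\zeta\big[s(q_j^1)\Delta_j^2y-\tfrac32r_j\big]$. In both cases, the product condition on $s$ yields

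$$r_j=\tfrac23\,\zeta^{t_j}\,y_w(q_j^{t_j+1})\,\big(1+O(\zeta)\big)>0.\tag{7}$$

We have therefore constructed a satellite for every sufficiently small rational $\zeta$.

**Choosing the masses.** The *load* of a satellite is the element of $\prod_w\mathcal X\times\prod_u(\mathcal X\times\mathbb R)$ with component $\rho(y_w-y)$ at its hub, components $r_j(y,1)$ at its ports, and zero elsewhere. Eq. 4 asks for the *target* $\big((C_w)_w,(M_u,1)_u\big)$ to be a finite nonnegative combination of loads. If it is, then by Carathéodory's theorem it is a positive combination of linearly independent loads, and the coefficients are rational.

Suppose that it is not. In finite dimension, a point outside a convex set can be weakly separated from it. Hence there is a nonzero linear functional $\Lambda=((\Lambda_w),(\Lambda_u))$ that is nonnegative on all loads and nonpositive on the target. We show that $\Lambda=0$.

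*Step 1.* Letting $\zeta\to0$ in Eqs. 6 and 7 gives $-\Lambda_w(s\,y_w^\pi)\ge0$ for sign functions of every type. Multiplication by $y_w^\pi$ is a bijection of $\mathcal X$, so (∗) gives $\Lambda_w=0$ for every hub.

*Step 2.* Let $u$ be a port of register $j$. Take $u_j=u$, $t_j=1$, and $t_i=2$ for $i\ne j$. Dividing the load by $r_j$ and letting $\zeta\to0$ gives $\Lambda_u(y_w,1)\ge0$ for every hub $w$. Now $(M_u,1)$ is the average of $(y_g,1)$ and $(y_{w_u},1)$, while $\sum_u\Lambda_u(M_u,1)\le0$. Therefore $\Lambda_u(y_g,1)=0$ for every port.

*Step 3.* Fix ports $u_1,\dots,u_\ell$, put $\psi_j=\Lambda_{u_j}(\cdot,0)$, and use the hub $g$. By Eqs. 6 and 7, the value of $\Lambda$ on the load is

$$\tfrac23\sum_j\zeta^{t_j+1}\big(\psi_j(s)+O(\zeta)\big).$$

Taking the leading order and applying (∗), we see that $\sum_{j:\,t_j=\min\mathbf t}\psi_j$ vanishes on $\mathcal Y_i^{t_i}$ for every $i$. We apply this to three kinds of type, with $i\ne j$.

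- If only $t_j$ equals $1$, then $\psi_j$ vanishes on $\mathcal Y_j^1$ and on $\mathcal Y_i^2$.
- If only $t_i$ and $t_j$ equal $1$, then $\psi_i+\psi_j$ vanishes on $\mathcal Y_i^1$. By the first case, so does $\psi_j$. Thus $\psi_j$ vanishes on $\mathcal X_i$.
- If $\mathbf t=(2,\dots,2)$, then $\sum_i\psi_i$ vanishes on $\mathcal Y_j^2$. By the second case, so does $\psi_j$.

Hence every $\psi_j$ is zero. The ports were arbitrary, so Step 2 gives $\Lambda_u=0$ for all $u$. This is a contradiction. ∎

### A.4 Proof of Lemma 4

Let $x$ be regular at $q$. Each port of register $j$ has average value $z_j(q)$. By Eq. 3, $Lx$ equals $s(q)y(\pi q)$ at a satellite. By Eq. 4 and the definition of $C_w$, it equals $-y_w(\pi q)$ at a hub. Here the detector contributes $y_w-z_e$ at $w\in\{g,g'\}$, and the fuse contributes $-\eta$ at $g$. Direct substitution also gives

$$(Lx)(f)=\frac\Gamma{\Gamma-1},\qquad (Lx)(e^\pm)=-z_e(\pi q)\pm h_e.\tag{8}$$

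By Eq. 4, the satellites contribute $\frac12(x(u^\pm)-M_u(q))$ at the twins of a port $u$. Put $\gamma_i=\frac12+\frac34(1-\omega_i)=2^{-\omega_i}$. Then Eq. 2 gives

$$(Lx)(a_i^\pm)=s_i(q)z_i(\pi q)\pm\gamma_ih_i,\qquad (Lx)(b_i^\pm)=-z_i(\pi q)\pm\omega_i\gamma_ih_i.$$

For $z>0$ and $s=\pm1$, we have the identity

$$|sz\pm h|=\max(z,|h|)\pm s\operatorname{sgn}(h)\min(z,|h|).$$

So in $|Lx|$, register $i$ again has the form in Definition 2, with

$$\text{average }\max\big(z_i(\pi q),\gamma_i|h_i|\big),\qquad |h_i^{\rm new}|=\min\big(z_i(\pi q),\gamma_i|h_i|\big),\qquad \omega_i^{\rm new}=-s_i(q)\omega_i.\tag{9}$$

In particular, $|Lx|$ is regular at $\pi q$ whenever $\pi q\ne\bar q_\ell^5$ and $\gamma_i|h_i|\le z_i(\pi q)$ for all $i$.

We prove the following invariant by induction over the examinations.

*Just before rule $j$ is examined with registers $n$, the orbit is regular at a state $q$ with $\pi q=q_j^0$, and $\omega_i=1$ and $|h_i|=2\cdot4^{1-n_i}$ for all $i$.*

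This holds for $x^0$. Given the invariant, we have $\gamma_i|h_i|=4^{1-n_i}\le4$, while $z_j(q_j^0)=1$ and $z_i(q_j^0)=H$ for $i\ne j$. There are two cases.

- If $n_j\ge1$, then the next vector is regular at $q_j^0$.
- If $n_j=0$, then Eq. 9 gives register $j$ the average $4=z_j(\bar q_j^0)$ and $|h_j|=1$. All other carriers and all profiles agree at $q_j^0$ and $\bar q_j^0$. The next vector is therefore regular at $\bar q_j^0$.

Let $n'$ be the register vector after the examination. In both cases we now have $|h_i|=4^{1-n_i'-\chi}\le4$, where $\chi$ is the exponent of the current chain for register $i$.

During the next $T-1$ steps, $|h_i|$ stays below $4\cdot2^T<H-2$, so the minimum in Eq. 9 is always $\gamma_i|h_i|$. We have $\omega_i=-1$ exactly at the times $6,\dots,5+\tau+\chi$. These steps therefore double $|h_i|$ exactly $\tau+\chi$ times and halve it $\tau-\chi-1$ times. At time $T-1$ we obtain $\omega_i=1$ and $|h_i|=2\cdot4^{1-n_i'}$, which restores the invariant.

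The only exception occurs on the firing chain of rule $\ell$, in the step from $\bar q_\ell^4$. There, Eq. 8 gives the detector values $|-1\pm2|$, and all other sites behave as above. ∎

### A.5 Proof of Lemma 5

Let $A_0=I$, and for $k\ge1$ let $A_k$ be the average of the matrices $P^t$ with $2^{k-1}\le t<2^k$. Then $A_k$ is row-stochastic and commutes with $L$, and $\Psi_k$ is a positive multiple of $A_kL$.

Only the rows $f$ and $g$ of $L$ depend on $\Gamma$, and

$$L/\Gamma\to L_\infty,\qquad L_\infty x=\big(x(f)-x(g)\big)\xi.$$

The limit of $P$ fixes $\ker L_\infty$ and multiplies $\xi$ by $(1+\eta^2)/2$. Consequently, there are constants $\alpha_0=1$ and $\alpha_1,\dots,\alpha_J\in(0,1)$ such that

$$A_kx=x-(1-\alpha_k)\frac{x(f)-x(g)}{1+\eta}\,\xi+o(1)\|x\|_\infty,\tag{10}$$

$$A_kLx/\Gamma=\alpha_k\big(x(f)-x(g)\big)\xi+o(1)\|x\|_\infty.\tag{11}$$

Call a nonzero vector $x\ge0$ *unbalanced* if $|x(f)-x(g)|\ge\kappa\|x\|_\infty$. Here $\kappa\in(0,\frac12]$ is a constant, independent of $\Gamma$, that is small enough for the two uses below. By Eq. 11, we have the following for large $\Gamma$.

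**(∗∗)** *If $x$ is unbalanced and $k\le J$, then $|A_kLx|$ is a positive multiple of $|\xi|+o(1)$. In particular, it is unbalanced.*

Now let $x$ be regular and $1\le k\le J$. Regular vectors and their images under $L$ are bounded independently of $\Gamma$. The values of $Lx$ at $f$ and $g$ are $1+o(1)$ and $-1$. By Eq. 10, the difference and the sum of the values of $A_kLx$ at these two sites tend to

$$2\alpha_k\qquad\text{and}\qquad-\frac{2(1-\alpha_k)(1-\eta)}{1+\eta}.$$

Both limits are nonzero, and $\big||a|-|b|\big|=\min(|a-b|,|a+b|)$. Thus $|A_kLx|$ is unbalanced if $\kappa$ is small enough.

*Part 1.* Suppose that the run does not halt, and consider the first nonzero entry of $p$, if there is one. By the above, $F_px^0$ is a positive multiple of a vector $x\ge0$ of one of the forms

$$x^m,\qquad |A_{k'}Lx^m|\ \ (k'\ge1),\qquad |\xi|+o(1).$$

Put $y=A_kx\ge0$. We must show that

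$$(Ly)(e^\pm)=y(e^\pm)-\tfrac12y(g)-\tfrac12y(g')<0.$$

For the first two forms, Eq. 10 shows that $y$ agrees with $x^m$ or $x^{m+1}$ outside $\{f,g\}$, up to $o(1)$. By Lemma 4, we get $y(e^\pm)\le6+o(1)$ and $y(g')=15+o(1)$, which suffices. For the third form, Eq. 10 gives $y(e^\pm)=o(1)$ and $y(g)\ge\eta-o(1)$, which also suffices.

*Part 2.* In $x^{m_*+1}$, the detector has average $2$ instead of $z_e(\bar q_\ell^5)=1$. Therefore

$$(Lx^{m_*+1})(g)=-2,\tag{12}$$

while $(Lx^{m_*+1})(f)=1+o(1)$ and all other entries are bounded. So $x^{m_*+2}$ is unbalanced if $\kappa$ is small enough, and (∗∗) completes the proof. ∎

### A.6 Proof of Theorems 1 and 2

All features are rational and exactly computable, so the problems in Theorems 1, 2 and 3(a) are recursively enumerable.

For hardness, take $\eta=1/4$ and fix a sufficiently large $\Gamma$, depending only on $J$. The network is then a fixed finite object, and its number of sites does not depend on $J$. By Lemma 2, the vector $x^0$ is computable from the Turing machine.

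Let $\Sigma$ replace the two detector values of a vector by their average. Exchanging $e^+$ and $e^-$ is a symmetry of the network, so $\Sigma$ commutes with $L$. Also, $|\Sigma y|=\Sigma|y|$ whenever $y$ is negative at both detector sites. If the run does not halt, Lemma 5 and induction therefore give

$$F_p\Sigma x^0=\Sigma F_px^0\qquad\text{for all }p\in\mathcal P_J.\tag{13}$$

Suppose instead that the run halts, and let $\tilde x^m$ be the orbit of $\Sigma x^0$ under $x\mapsto|Lx|$. By Eq. 8, we have $\tilde x^m=\Sigma x^m$ for $m\le m_*$. The vector $\tilde x^{m_*+1}$ agrees with $x^{m_*+1}$ outside the detector, and it equals $1$ at both detector sites. Together with Eq. 12, this gives

$$\sum_i\mu_i\big(x^{m_*+1}(i)-\tilde x^{m_*+1}(i)\big)=2,\qquad x^{m_*+2}(g)=2,\qquad\tilde x^{m_*+2}(g)=1.\tag{14}$$

*Theorem 2.* Apply Lemma 1 to $x^0$ and to $\Sigma x^0$ with the same $N$ and $\beta$. Since $\Sigma$ preserves $\sum_i\mu_ix(i)$, the two graphs have equally many nodes. Both have $\frac12N\beta\sum_i\mu_i$ edges. By Eqs. 13 and 14, their first moments differ for some $p\in\mathcal P_J$ if and only if the run halts.

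*Theorem 1.* Take two copies of the network, and join the two copies of $g'$ with conductance one. For large $\Gamma$, $\delta$ is still a step size. The new Laplacian maps $(y,\tilde y)$ to $(Ly,L\tilde y)$ whenever $y(g')=\tilde y(g')$. In particular, it preserves the subspace of pairs $(y,\Sigma y)$. Eqs. 13 and 14 therefore also describe the cascades of the input $(x^0,\Sigma x^0)$ on the doubled network.

Apply Lemma 1 to this input, and choose $v,v'$ in the cells of the two copies of $g$. Since $x^0(g)=1$, the features at $v$ and $v'$ are the network values at those two sites. They differ for some $p\in\mathcal P_J$ if and only if the run halts.

The bounds on the diameter and the number of cells hold with $K_0=2|\mathcal V|+1$. The neighbors of $v$ and $v'$ have matching degrees, except for those in the detector cells. These have degrees $\beta/6$ and $\beta/2$ for $v$, and $\beta/4$ for $v'$. Hence two rounds of color refinement separate $v$ from $v'$.

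Finally, a computable bound on the order would allow us to decide the problem by trying finitely many paths. ∎

### A.7 Proof of Theorem 3

*Part (a).* We modify the network as follows.

- Delete $f$, $e^\pm$ and $g'$.
- Redefine $\pi(\bar q_\ell^{T-1})$ to be a new terminal symbol outside $Q$, at which every profile is declared to equal $1$.
- Set $M_u(\bar q_\ell^{T-1})=H$ for every port, keeping the definition $y_{w_u}=2M_u-1$ on $Q$.
- Set $C_w=-y_w^\pi$ for every remaining hub.

The inputs and hub profiles are still positive and delayed, Eq. 1 still holds, and $y_g^\pi=1$. The system in Eq. 5 acquires only a constant term, so the proof of Lemma 3 applies without further change. We choose satellites accordingly, choose any step size, and apply Lemma 1 to $x^0$.

With the detector removed, the induction of Appendix A.4 continues through the firing chain of rule $\ell$. If the run halts, the orbit reaches $\bar q_\ell^{T-1}$ with $\omega_i=1$ and $|h_i|=2$, because all registers end at $1$ by Lemma 2. At this state $M_u=z_i=H$, so $Lx$ equals $\pm h_i/2$ on register $i$. It equals $-1$ at every hub and $\pm1$ at every satellite. Hence $|Lx|$ is the constant vector $1$, which corresponds under Lemma 1 to the signal $v\mapsto d_v/\beta$.

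If the run does not halt, every $x^m$ is regular. The regular vectors form a compact set, and none of them is constant, since $y_g=1<y_{w_{b_1}}$. Their energies are therefore bounded away from zero.

*Part (b).* We return to the original network. Choose a rational $\eta\le\min(\frac14,\frac\varepsilon5)$ and a large $\Gamma$, and apply Lemma 1 to $x^0$. Recall that $\mathcal E$ is invariant under scaling.

If the run does not halt, every $x^m$ is regular. The fuse edge then contributes $\eta/(\Gamma-1)$ to $\sum c_{ij}(x^m(i)-x^m(j))^2$, and the other edges contribute a bounded amount. Moreover, $\sum_i\mu_ix^m(i)^2\ge x^m(g)^2=1$. Thus the energy is $O(1/\Gamma)$, uniformly in $m$ and in the start.

If the run halts, Lemma 5 shows that for all $m\ge m_*+3$ the energy is

$$\frac{\eta(1-\eta)^3}{\eta+\eta^2}+o(1)\ge1-4\eta-o(1).$$

Both required bounds therefore hold for one sufficiently large $\Gamma$, depending only on $\varepsilon$. ∎
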